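# The Smallest Regular Enlargement for Robustly Minimax Bayes Codes

Claude

*Autonomous unpublished manuscript*

**Abstract—** Takeuchi and Barron obtained codes which are asymptotically minimax for relative redundancy by adding $2d^2$ parameters to a $d$-parameter family of codes and mixing over the result. We determine how far this enlargement can be reduced. For smooth positive families on a finite alphabet, a tilt with $d(d+1)/2+1$ parameters is enough. Suppose that the scores, their products and the second derivatives of the log likelihood are linearly independent modulo constants. Then no fixed enlargement by smooth embedded families with fewer extra parameters is enough, whatever priors are used. Both bounds extend to general alphabets for regular parametric families whose log likelihoods have bounded derivatives. On a finite alphabet we also give an index formula for the least number of parameters, under a nondegeneracy condition, and a necessary and sufficient condition for an analytic, possibly singular, enlargement to carry robustly minimax mixtures.

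**Keywords—** universal coding, relative redundancy, Bayes mixture, Jeffreys prior, misspecification, statistical curvature

## 1 Introduction

We study which Bayes mixtures remain asymptotically minimax when the source lies outside the family of codes, and we prove a sharp lower bound on the number of parameters which must be added to that family.

Relative redundancy compares the expected length of a code with that of the best member of a family $C$, under an i.i.d. source which need not belong to $C$. Takeuchi and Barron [8] found that, under regularity conditions, its minimax value agrees up to $o(1)$ with the ordinary minimax redundancy of Clarke and Barron [2, 3]. Their code gives a small prior mass to an enlarged family, obtained by tilting $C$ with the entries of two $d\times d$ matrices. This takes $2d^2$ extra parameters, or $d(d+1)$ after allowing for symmetry. They explained the need for the two matrices by the behavior of the Jeffreys mixture, and related them to the exponential and mixture curvatures of $C$. That explanation leaves open whether a smaller family with a better prior would do.

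Enlargement by tilting is developed for pointwise regret in [9]. Feder and Polyanskiy [6] determined the minimax relative redundancy of the Gaussian location family over all i.i.d. sources, and showed that neither the Jeffreys mixture nor the normalized maximum likelihood attains it. Vituri and Feder [10] study the misspecified problem further, including a constrained version for smooth parametric models. Lower bounds for another restricted class of codes, the plug-in codes, are in [7]. To our knowledge, no lower bound on the size of a successful enlargement has been given, beyond the need for some enlargement.

We first treat an arbitrary fixed set $M$ of distributions on a finite alphabet. The sources which matter are those for which $M$ contains no better code than $C$ does. Along a Lipschitz family of such sources, no mixture over $M$ can improve the worst case of the Jeffreys mixture and stay minimax for the ordinary redundancy. For analytic enlargements this gives the exact loss (Theorem 1).

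We then count parameters. The loss has a linear term and an indefinite quadratic term, and a regular enlargement has to remove the first and every positive direction of the second (Theorem 2). This can take $d(d+1)/2+1$ parameters, and a tilt of that size always succeeds (Theorems 3 and 4). Logistic and probit regression with a sufficiently rich fixed covariate law attain the bound. Thus, among regular enlargements, the construction of [8] is optimal for $d=1$ and can be about halved for large $d$, but its quadratic order cannot be improved.

The upper bounds follow the scheme of [8] and the Laplace method of [2]. The difficulty in the lower bounds is that the priors are arbitrary. They may depend on the sample size, be discrete, and approach $C$ at any rate. We show that minimaxity determines their local limit at a suitably chosen point.

## 2 Relative Redundancy

Until Section 5, the alphabet $\mathcal X$ is finite. Let $\mathcal P$ be the set of distributions on $\mathcal X$, and $\mathcal P^\circ$ the set of positive ones. We write $v\cdot f=\sum_x v(x)f(x)$, also when $f$ is vector or matrix valued, and $|\cdot|$ for the Euclidean norm. Distributions are extended to $\mathcal X^n$ as products, and $D$ denotes the Kullback–Leibler divergence.

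Let $\Theta\subset\mathbb R^d$ be open and let $\theta\mapsto p_\theta$ be a smooth embedding of $\Theta$ in $\mathcal P^\circ$. Let $K\subset\Theta$ be compact and convex with nonempty interior. Put
$$C=\{p_\theta:\theta\in K\},\qquad C_\Theta=\{p_\theta:\theta\in\Theta\}.$$
Let $S(\theta)$ be the set of sources $r\in\mathcal P$ for which $p_\theta$ is a best code in $C_\Theta$. As in [8], the family of sources is $S=\bigcup_{\theta\in K}S(\theta)$. The worst case relative redundancy of a distribution $q$ on $\mathcal X^n$ is
$$R_n(q,S,C)=\sup_{\theta\in K}\ \sup_{r\in S(\theta)}E_r\log\frac{p_\theta(x^n)}{q(x^n)}.$$
Allowing only $r=p_\theta$ gives the ordinary redundancy $R_n(q,C,C)$.

With $s_\theta=\nabla\log p_\theta$, define
$$J(r,\theta)=-E_r\nabla^2\log p_\theta,\qquad I(r,\theta)=E_r\,s_\theta s_\theta^t .$$
For $r=p_\theta$ both equal the Fisher information $J(\theta)$. For $r\in S(\theta)$ we have $E_rs_\theta=0$, and $J(r,\theta)$ is positive semidefinite.

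Let $C_J=\int_K\sqrt{\det J}\,d\theta$. Let $w=\sqrt{\det J}/C_J$ be the Jeffreys prior on $K$, and $m_n$ its mixture. Put
$$\rho_n=\frac d2\log\frac n{2\pi e}+\log C_J .$$
We use the following result of Clarke and Barron [3]:
$$\inf_qR_n(q,C,C)=\rho_n+o(1),\qquad \int_K D(p_\theta^n|m_n)\,w(\theta)\,d\theta=\rho_n+o(1).\tag{1}$$
We call a sequence $q_n$ *minimax* if $R_n(q_n,C,C)\le\rho_n+o(1)$, and *robustly minimax* if $R_n(q_n,S,C)\le\rho_n+o(1)$. The second property implies the first.

Define the *excess* of a source by
$$\Delta(r,\theta)=\frac12\log\frac{\det J(r,\theta)}{\det J(\theta)}-\frac12\operatorname{tr}\big(J(r,\theta)^{-1}I(r,\theta)\big)+\frac d2,$$
with $\Delta=-\infty$ if $J(r,\theta)$ is not positive definite. Its terms are the familiar ones of the Laplace expansion in [2]. On the compact set $\{(r,\theta):\theta\in K,\ r\in S(\theta)\}$, it is continuous with values in $[-\infty,\infty)$.

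For such a pair and $0<L\le\infty$, let
$$F_L(\zeta)=\int_{|u|\le L}\exp\big(u^t\zeta-u^tJ(r,\theta)u/2\big)\,du .$$
If $\zeta\sim N(0,I(r,\theta))$, Gaussian integration gives
$$\frac d2\log n-\log w(\theta)-E\log F_\infty(\zeta)=\rho_n+\Delta(r,\theta).\tag{2}$$
Both sides are $-\infty$ when $J(r,\theta)$ is singular.

## 3 Mixtures over an Enlarged Family

An *enlargement* is a Borel set $M$ with $C_\Theta\subset M\subset\mathcal P^\circ$. It does not depend on $n$. *Mixtures over $M$* are the codes
$$q_n(x^n)=\int_M p(x^n)\,W_n(dp),$$
where the $W_n$ are arbitrary probability measures.

The sources for which $p_\theta$ remains a best code in $M$ form the set
$$S_M(\theta)=\{r\in\mathcal P: E_r\log(p/p_\theta)\le0\ \text{ for all }p\in M\}\subset S(\theta).$$
Define
$$\delta_M(\theta)=\max_{r\in S_M(\theta)}\Delta(r,\theta),\qquad \delta(M)=\operatorname*{ess\,sup}_{\theta\in K}\delta_M(\theta),$$
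where the essential supremum refers to Lebesgue measure. The graph of $S_M$ over $K$ is compact, and $p_\theta\in S_M(\theta)$. Hence $\delta_M$ is nonnegative, bounded and upper semicontinuous.

The following condition is used only in part (c) of Theorem 1.

**Condition 1** *The map $\theta\mapsto p_\theta$ and the set $M$ are definable in $\mathbb R_{\mathrm{an,exp}}$, the real field with restricted analytic functions and the exponential function.*

It holds if $\Theta$ is a bounded box, $p_\theta$ is analytic near its closure, and $M$ is a finite union of images of bounded boxes under maps analytic near their closures. These maps may be singular. In particular, it covers the tilts of [8] for analytic families.

**Theorem 1** *Let $M$ be an enlargement.*

*(a) There are minimax mixtures $q_n$ over $M$ with*
$$\limsup_n\,\big(R_n(q_n,S,C)-\rho_n\big)\le\delta(M).$$

*(b) Let $\theta\mapsto r_\theta\in S_M(\theta)$ be Lipschitz on an open ball $B\subset K$. Then all minimax mixtures $q_n$ over $M$ satisfy*
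$$\liminf_n\,\big(R_n(q_n,S,C)-\rho_n\big)\ge\sup_{\theta\in B}\Delta(r_\theta,\theta).$$
*The same holds when $n$ runs through a subsequence.*

*(c) Under Condition 1, this lower limit is at least $\delta(M)$. In that case robustly minimax mixtures over $M$ exist if and only if $\delta(M)=0$.*

**Remark:** Take the binomial family on $\{0,1,2\}$, with $1/2\in K$ and $M=C_\Theta$. Then $S(\theta)$ consists of the sources with mean $2\theta$, and $2\Delta=1-\mathrm{Var}_r(x)/\mathrm{Var}_\theta(x)$. Hence $\delta(M)=1/2$. Every minimax mixture over the family itself loses the whole asymptotic difference between minimax regret and minimax redundancy.

We need one lemma.

**Lemma 1** *Let $\theta_n\in K$, $r_n\in S(\theta_n)$ and $(r_n,\theta_n)\to(r,\theta)$. Let $g$ be a continuous prior density on $\Theta$ with $g(\theta)>0$, and let $m_n^g$ be its mixture. Then*
$$\limsup_n\Big(E_{r_n}\log\frac{p_{\theta_n}(x^n)}{m^g_n(x^n)}-\rho_n\Big)\le\Delta(r,\theta)+\log\frac{w(\theta)}{g(\theta)}.$$

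*Proof.* The vector $\zeta_n=n^{-1/2}\sum_i s_{\theta_n}(x_i)$ has mean zero and bounded covariance. It converges in law to $\zeta\sim N(0,I(r,\theta))$. Uniformly in $|u|\le L$,
$$\log\frac{p_{\theta_n+u/\sqrt n}(x^n)}{p_{\theta_n}(x^n)}=u^t\zeta_n-\frac12u^tJ(r,\theta)u+o_P(1),$$
and the remainder is bounded.

Keep only this part of the integral which defines $n^{d/2}m_n^g/p_{\theta_n}$. Its logarithm is at most $L|\zeta_n|+O(1)$ in absolute value, so it is uniformly integrable. Therefore
$$\liminf_n E_{r_n}\log\frac{n^{d/2}m_n^g(x^n)}{p_{\theta_n}(x^n)}\ge\log g(\theta)+E\log F_L(\zeta).$$
Let $L\to\infty$, and use monotone convergence and (2). ∎

### Proof of Theorem 1 (a)

Fix $\epsilon\in(0,1)$. The set $A=\{\theta\in K:\delta_M(\theta)\ge\delta(M)+\epsilon\}$ is compact and has measure zero. So there is a continuous prior density $g$ on $\Theta$ with
$$g\ge(1-\epsilon)w\ \text{ on }K,\qquad g\ge e^{\max\delta_M}w\ \text{ on }A.$$
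Take a dense sequence $p^{(1)},p^{(2)},\dots$ in $M$, and put
$$q_n(x^n)=(1-\epsilon)m_n^g(x^n)+\epsilon\sum_{j\ge1}2^{-j}p^{(j)}(x^n).\tag{3}$$

By compactness, it suffices to bound the relative redundancy along sequences $(r_n,\theta_n)\to(r,\theta)$ with $r_n\in S(\theta_n)$. There are two cases.

(i) If $r\notin S_M(\theta)$, then $E_r\log(p^{(j)}/p_\theta)>0$ for some $j$. That one term of (3) makes the relative redundancy tend to $-\infty$.

(ii) If $r\in S_M(\theta)$, Lemma 1 bounds it by $\rho_n+\delta(M)+\epsilon-2\log(1-\epsilon)+o(1)$.

For $r_n=p_{\theta_n}$, Lemma 1 gives the bound $\rho_n-2\log(1-\epsilon)+o(1)$. Letting $\epsilon$ tend to zero slowly enough with $n$ proves (a). ∎

### Proof of Theorem 1 (b)

Fix $\gamma<\sup_B\Delta(r_\theta,\theta)$. We show that every subsequence has a further subsequence along which the lower limit is at least $\gamma$. The $c_i$ denote positive constants.

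*Step 1: a bound on likelihood ratios.* Replace $r_\theta$ by $(1-\epsilon)r_\theta+\epsilon p_\theta$ for a small $\epsilon>0$. The new map is Lipschitz and has values in $S_M(\theta)$. It satisfies $\Delta(r_\theta,\theta)>\gamma$ on some closed ball $B_0\subset B$.

Let $\theta\in B_0$, $r\in\{p_\theta,r_\theta\}$, $p\in M$ and $f=\log(p/p_\theta)$. Then
$$E_rf\le-\epsilon D(p_\theta|p)=-\epsilon E_\theta(e^f-1-f)\le-4c_2\min(|f|^2,|f|).$$
It follows that, for every $\hat r\in\mathcal P$,
$$E_{\hat r}f\le c_1|\hat r-r|^2-2c_2\min(|f|^2,1).\tag{4}$$
Indeed, $E_{\hat r}f\le E_rf+|\hat r-r||f|$ gives (4) when $|f|\le1$ or $|\hat r-r|\le2c_2$. In the remaining case we use that $f$ is uniformly bounded above, and increase $c_1$.

*Step 2: choice of a base point.* Put
$$G_n(\theta)=n^{d/2}\int\exp\Big(-c_2n\min\big(|\log(p/p_\theta)|^2,1\big)\Big)W_n(dp).$$
For given $p$, let $\theta_p$ minimize $|\log(p/p_\theta)|$ over $B_0$. Since the parametrization is an embedding,
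$$|\log(p/p_\theta)|\ge\tfrac12|\log(p_{\theta_p}/p_\theta)|\ge c_3|\theta-\theta_p|\qquad(\theta\in B_0).$$
By Fubini's theorem, $\int_{B_0}G_n\,d\theta$ is bounded in $n$.

Next, the compensation identity, minimaxity and (1) give
$$D(m_n|q_n)=\int_K\big(D(p^n_\theta|q_n)-D(p^n_\theta|m_n)\big)w\,d\theta\to0 .$$
By Pinsker's inequality, $\int_KE_\theta|q_n/m_n-1|\,w\,d\theta\to0$. Markov's inequality now provides points $\theta_n\in B_0$ with
$$G_n(\theta_n)\le c_4,\qquad E_{\theta_n}|q_n/m_n-1|\to0.\tag{5}$$
Pass to a subsequence on which $\theta_n\to\theta_*$. Write $p_*,s_*,r_*$ for the values of $p_\theta,s_\theta,r_\theta$ at $\theta_*$.

*Step 3: the local limit of the priors.* Let $\nu_n$ be the image of $n^{d/2}W_n$ under
$$p\mapsto h=\sqrt n\log(p/p_{\theta_n})\in\mathbb R^{\mathcal X}.$$
By (5), these measures are uniformly bounded on compact sets. We may assume that they converge vaguely to a measure $\nu$.

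Let $\hat r$ be the empirical distribution of $x^n$. For $r\in\{p_{\theta_n},r_{\theta_n}\}$ and $Z_n=\sqrt n(\hat r-r)$, we have the identity
$$\frac{n^{d/2}q_n(x^n)}{p_{\theta_n}(x^n)}=\Phi_n^r(Z_n),\qquad \Phi^r_n(z)=\int e^{z\cdot h+\sqrt n\,r\cdot h}\,\nu_n(dh).$$
By (4) and (5), whenever $r+z/\sqrt n\in\mathcal P$ and $0\le L\le\sqrt n$,
$$\int_{|h|\ge L}e^{z\cdot h+\sqrt n\,r\cdot h}\,\nu_n(dh)\le c_4e^{c_1|z|^2-c_2L^2}.\tag{6}$$

First take $r=p_{\theta_n}$. The normalization $E_{\theta_n}e^{h/\sqrt n}=1$ gives, uniformly for bounded $h$ in the support of $\nu_n$,
$$\sqrt n\,p_{\theta_n}\cdot h=-\tfrac12\,p_*\cdot h^2+o(1).$$
Thus $\nu$ is carried by $H=\{h:p_*\cdot h=0\}$. Together with (6), this shows that $\Phi_n^r$ converges locally uniformly on $\mathcal Z=\{z:z\cdot1=0\}$ to the finite continuous function
$$\Phi(z)=\int e^{z\cdot h-p_*\cdot h^2/2}\,\nu(dh).$$

The same reasoning applies to the Jeffreys prior, for which $G_n$ is uniformly bounded. Since $\theta_*$ is interior to $K$, its limit measure $\nu^0$ is the image of $w(\theta_*)\,du$ under $u\mapsto u^ts_*$. Let $\Phi^0>0$ be the corresponding function.

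Under $p_{\theta_n}$, the vector $Z_n$ has a Gaussian limit with full support on $\mathcal Z$. So the second part of (5) forces $\Phi=\Phi^0$ on $\mathcal Z$. The pairing between $\mathcal Z$ and $H$ is nondegenerate. Uniqueness of Laplace transforms therefore yields
$$\nu=\nu^0.\tag{7}$$

*Step 4: change of source.* Now take $r=r_{\theta_n}$. For $p\in M$ with $|h|\le L$, write the orthogonal decomposition $h=u^ts_*+h^\perp$, and put $\theta'=\theta_n+u/\sqrt n$. For large $n$ we have $\theta'\in B$, and
$$\log(p/p_{\theta'})=(h^\perp+o(1))/\sqrt n .$$
Split
$$\sqrt n\,r\cdot h=n\,r\cdot\log\frac{p_{\theta'}}{p_{\theta_n}}+n\,r_{\theta'}\cdot\log\frac p{p_{\theta'}}+n\,(r-r_{\theta'})\cdot\log\frac p{p_{\theta'}}.$$
Since $E_rs_{\theta_n}=0$, the first term is $-u^tJ(r_*,\theta_*)u/2+o(1)$. The second is nonpositive, because $r_{\theta'}\in S_M(\theta')$. The third is at most $c_5|u||h^\perp|+o(1)$, by the Lipschitz property. These estimates are uniform for $|h|\le L$.

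Let $z_n\to z$, with $r+z_n/\sqrt n\in\mathcal P$. By vague convergence and (6),
$$\limsup_n\Phi_n^r(z_n)\le\int_{|h|\le L}e^{z\cdot h-u^tJ(r_*,\theta_*)u/2+c_5|u||h^\perp|}\,\nu(dh)+c_4e^{c_1|z|^2-c_2L^2}.$$
By (7), $h^\perp=0$ holds $\nu$-almost everywhere. Letting $L\to\infty$, we obtain
$$\limsup_n\Phi_n^r(z_n)\le w(\theta_*)F_\infty(z\cdot s_*),$$
where $F_\infty$ is formed at $(r_*,\theta_*)$.

Under $r_{\theta_n}$, the vector $Z_n$ converges in law to a Gaussian $Z$, and $\zeta=Z\cdot s_*$ has law $N(0,I(r_*,\theta_*))$. By (6) with $L=0$,
$$\log\Phi^r_n(Z_n)\le\log c_4+c_1|Z_n|^2,$$
and the right side is uniformly integrable. Skorokhod's representation and Fatou's lemma give
$$\limsup_nE_{r_{\theta_n}}\log\frac{n^{d/2}q_n(x^n)}{p_{\theta_n}(x^n)}\le\log w(\theta_*)+E\log F_\infty(\zeta).$$
By (2), $\liminf_n(R_n(q_n,S,C)-\rho_n)\ge\Delta(r_*,\theta_*)>\gamma$. ∎

### Proof of Theorem 1 (c)

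The structure $\mathbb R_{\mathrm{an,exp}}$ is o-minimal [5]. We use three consequences [4, Chs. 3, 6, 7]. A definable subset of $\mathbb R^d$ differs from its interior by a null set. A definable family of nonempty sets has a definable selection. A definable map on an open set is $C^1$ on a dense open subset.

Let $\gamma<\delta(M)$. The set
$$\{(\theta,r):\theta\in\Theta,\ r\in S_M(\theta),\ \Delta(r,\theta)>\gamma\}$$
is definable. Its projection on $\Theta$ meets $K$ in a set of positive measure, so it contains an open ball inside $K$. On a smaller ball there is a Lipschitz selection $r_\theta$. Apply (b), and let $\gamma$ increase to $\delta(M)$. ∎

## 4 Smallest Enlargement

We call $M$ a *regular enlargement with $k$ extra parameters* if, in some neighborhood of $C$, it is covered by smooth embedded submanifolds $M_1,\dots,M_l$ of $\mathcal P^\circ$, each containing $C$, with
$$\sum_j(\dim M_j-d)=k.$$
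Nothing is assumed about $M$ outside that neighborhood. The basic case is one smooth family of dimension $d+k$. Allowing unions also covers codes which mix several separate tilts. Let $k^*$ be the least $k$ for which some such $M$ carries robustly minimax mixtures.

A source $r\in S(\theta)$ has the form $p_\theta+v$, with $v$ in
$$N_\theta=\{v\in\mathbb R^{\mathcal X}:v\cdot1=0,\ v\cdot s_\theta=0\}.$$
For $v\in N_\theta$ and $J=J(\theta)$, define the symmetric matrices
$$U=-J^{-1/2}(v\cdot\nabla^2\log p_\theta)J^{-1/2},\qquad V=J^{-1/2}(v\cdot s_\theta s_\theta^t)J^{-1/2}.$$
They are normalized expectations of the two statistics of [8]. For small $v$,
$$\begin{aligned}2\Delta(p_\theta+v,\theta)&=\log\det(\mathrm{Id}+U)-\operatorname{tr}\big((\mathrm{Id}+U)^{-1}(\mathrm{Id}+V)\big)+d\\&=\lambda(v)+Q(v)+O\big((|U|+|V|)^3\big),\end{aligned}\tag{8}$$
where
$$\lambda(v)=\operatorname{tr}(2U-V),\qquad Q(v)=\operatorname{tr}(UV)-\tfrac32\operatorname{tr}(U^2).$$

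Call a subspace of $N_\theta$ *harmful* if each of its nonzero vectors has $\lambda(v)\ne0$ or $Q(v)>0$. Let $\iota(\theta)$ be the largest dimension of a harmful subspace. Equivalently,
$$\iota(\theta)=\mathbf 1\{\lambda\ne0\}+\big(\text{number of positive eigenvalues of }Q\text{ on }\ker\lambda\big).$$
Being harmful is an open condition, so $\iota$ is lower semicontinuous. Let $N^0_\theta=\{v\in N_\theta:U=V=0\}$.

**Condition 2** *On a neighborhood of $K$, the dimensions of $\ker\lambda$ and $N^0_\theta$ are constant, and $Q$ is nondegenerate on $\ker\lambda/N^0_\theta$.*

**Theorem 2** *(a) Let $M$ be a regular enlargement with $k<\max_K\iota$ extra parameters. Then*
$$\liminf_n\Big(\inf_qR_n(q,S,C)-\rho_n\Big)>0,$$
*where the infimum is over all mixtures over $M$. Hence $k^*\ge\max_K\iota$.*

*(b) Under Condition 2, $\iota$ is constant on $K$ and $k^*=\iota$.*

Now put $m=d(d+1)/2$. Let $T_\theta$ be the vector of the $m+1$ statistics
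$$\partial_i\partial_j\log p_\theta\quad(i\le j),\qquad s_\theta^tJ(\theta)^{-1}s_\theta .$$
For any $b>0$, define the tilted family
$$p_{\theta,u}=\frac{p_\theta\exp(u^tT_\theta)}{E_\theta\exp(u^tT_\theta)},\qquad\theta\in\Theta,\quad u\in[-b,b]^{m+1}.\tag{9}$$
It keeps one of the two matrices of [8], and only the trace of the other.

**Condition 3 (at $\theta$)** *The functions $1$, $s_{\theta,i}$, $s_{\theta,i}s_{\theta,j}$ and $\partial_i\partial_j\log p_\theta$ $(i\le j)$ are linearly independent.*

**Theorem 3** *(a) The family (9) always carries robustly minimax mixtures.*

*(b) If Condition 3 holds at one point of $K$, then $k^*\ge d(d+1)/2+1$. If it holds throughout $K$, then*
$$k^*=\frac{d(d+1)}2+1.$$

### Proof of Theorem 2

(a) For $\theta$ interior to $K$, let $\mathcal T_\theta$ be the span of all $\dot p/p_\theta$, where $\dot p$ is tangent to some $M_j$ at $p_\theta$. Every $M_j$ contains $C$. So $\mathcal T_\theta$ contains the scores and has dimension at most $d+k$. Hence
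$$N'_\theta=\{v\in N_\theta:v\cdot f=0\text{ for all }f\in\mathcal T_\theta\}$$
has codimension at most $k$ in $N_\theta$.

The dimension of $\mathcal T_\theta$ is bounded and lower semicontinuous, so it is locally constant on a dense open set. There $N'_\theta$ varies smoothly. The set $\{\iota>k\}$ is open and meets $K$. We can thus choose an interior point $\theta_1$ which lies in both sets.

At $\theta_1$, a harmful subspace of dimension greater than $k$ contains a nonzero $v\in N'_{\theta_1}$. Choose its sign so that $\lambda(v)\ge0$. By (8),
$$\Delta(p_{\theta_1}+\epsilon v,\theta_1)>0\quad\text{for all small }\epsilon>0 .$$
Extend $v$ to a smooth section $v_\theta\in N'_\theta$ on a small closed ball about $\theta_1$, and put $r_\theta=p_\theta+\epsilon v_\theta$.

We claim that $r_\theta\in S_M(\theta)$ on this ball when $\epsilon$ is small. For $p\in M$, let $y=p/p_\theta-1$. Then $|v_\theta\cdot y|\le c|y|^2$, uniformly in $p$ and $\theta$. For small $y$ this holds because $p$ lies on some $M_j$, which departs from its tangent space only to second order. For $y$ bounded away from zero it is trivial.

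Since $y$ is bounded above, $\log(1+y)\le y-c'y^2$ pointwise for some $c'>0$. Using $p_\theta\cdot y=0$ and $r_\theta\ge p_\theta/2$, we get
$$E_{r_\theta}\log(p/p_\theta)\le\epsilon c|y|^2-\tfrac12c'\,p_\theta\cdot y^2\le0 .$$
This proves the claim.

If the lower limit in (a) were not positive, some mixtures over $M$ would be robustly minimax along a subsequence. This contradicts Theorem 1 (b).

(b) Work on a small convex neighborhood $\Theta'$ of $K$. By Condition 2, the null space of $Q$ on $\ker\lambda$ is exactly $N_\theta^0$. So $Q$ has constant rank and signature there, and $\iota$ is constant.

Let $N'_\theta\subset\ker\lambda$ now be the sum of the eigenspaces of $Q$ with nonpositive eigenvalues. It is a smooth subbundle of $N_\theta$ of codimension $\iota$. On it, $\lambda=0$ and $Q\le-c(|U|+|V|)^2$. By (8), there is $\eta>0$ such that
$$\Delta(p_\theta+v,\theta)\le0\qquad(\theta\in K,\ v\in N'_\theta,\ |v|<\eta).\tag{10}$$

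Let $\mathcal E_\theta$ be the orthogonal complement of $N'_\theta$ in $N_\theta$. It meets the span of $1$ and the scores only in zero. By the tubular neighborhood theorem, for small $b$,
$$M_1=\{p_\theta e^f/E_\theta e^f:\theta\in\Theta',\ f\in\mathcal E_\theta,\ |f|<b\}$$
is an embedded manifold of dimension $d+\iota$. If $p_\theta$ is a best code in $M_1$ for $r$, differentiation gives $r-p_\theta\in N'_\theta$.

The pairs $(r,\theta)$ with $\theta\in K$, $r\in S(\theta)$ and $|r-p_\theta|\ge\eta$ form a compact set. For each pair, some positive $p$ near $r$ has $E_r\log(p/p_\theta)>0$, and such a $p$ lies outside $C_\Theta$. By compactness, a finite set $M_0$ of these codes serves all the pairs.

Then $M=C_\Theta\cup M_1\cup M_0$ is regular with $\iota$ extra parameters, and (10) gives $\delta(M)=0$. Apply Theorem 1 (a). ∎

### Proof of Theorem 3

(a) Let $M$ be the family (9), and let $r\in S_M(\theta)$. Differentiation at $u=0$ gives $E_rT_\theta=E_\theta T_\theta$. That is,
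$$J(r,\theta)=J(\theta),\qquad\operatorname{tr}\big(J(\theta)^{-1}I(r,\theta)\big)=d.$$
Hence $\Delta(r,\theta)=0$, and Theorem 1 (a) applies.

(b) Under Condition 3, the map $v\mapsto(U,V)$ takes $N_\theta$ onto all pairs of symmetric matrices. In particular, $\lambda\ne0$. The pairs with $\lambda=0$ are
$$U=U_0+a\,\mathrm{Id},\qquad V=V_0+2a\,\mathrm{Id},$$
with $U_0,V_0$ traceless and $a$ real. For them,
$$Q=\operatorname{tr}\big(U_0(V_0-\tfrac32U_0)\big)+\tfrac12da^2 .$$
The first term is the inner product of two freely varying vectors of dimension $m-1$, so it has signature $(m-1,m-1)$. Thus $Q$ is nondegenerate on $\ker\lambda/N^0_\theta$, with $m$ positive eigenvalues, and $\iota(\theta)=m+1$.

Condition 3 is open in $\theta$, so it implies Condition 2 when it holds throughout $K$. Both claims now follow from Theorem 2. ∎

**Example:** Let $G$ be the logistic or the normal distribution function, and let $\pi$ be a fixed law of a covariate $z\in\mathbb R^d$. Define codes for the pair $x=(z,y)$, with $y\in\{0,1\}$, by
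$$p_\theta(z,1)=\pi(z)G(\theta^tz),\qquad p_\theta(z,0)=\pi(z)\big(1-G(\theta^tz)\big).$$
Assume $0\notin K$. A source may differ from these codes in both the covariate law and the response law.

Put $a_1=G'/G>0$, $a_0=-G'/(1-G)<0$ and $\chi=G''/G'$, all evaluated at $\theta^tz$. Then
$$s_\theta=a_yz,\qquad\nabla^2\log p_\theta+s_\theta s_\theta^t=\chi a_yzz^t.$$
A linear relation among the functions of Condition 3, valid for all $z\in\mathbb R^d$ and both $y$, has the form
$$\alpha+a_y(\beta^tz+\chi z^tA_1z)+a_y^2\,z^tA_2z=0,$$
with $A_1,A_2$ symmetric. Taking $z=0$ gives $\alpha=0$. Dividing by $a_y$ and comparing the two values of $y$ gives $A_2=0$ and $\beta^tz+\chi z^tA_1z=0$. Differentiation at $z=0$ gives $\beta=0$. Since $\chi\ne0$ whenever $\theta^tz\ne0$, also $A_1=0$.

So the functions are independent. They are then independent on some finite set of covariates, and this persists for nearby $\theta$. By compactness, one finite set works throughout $K$. For every finitely supported $\pi$ whose support contains that set, $k^*=d(d+1)/2+1$.

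## 5 General Alphabets

Let $\mathcal X$ now be any measurable space with a reference measure. Consider families of positive densities $p_\xi$ indexed by a compact box. We call such a family *boundedly regular* if the following hold.

- The function $\log p_\xi(x)$ is smooth in $\xi$ near the box.
- Each of its derivatives of positive order is bounded in $(\xi,x)$.
- Distinct parameters give distinct distributions, and the Fisher information is positive definite.

Let $\{p_\theta\}$ be boundedly regular on a compact box $\Theta$ whose interior contains $K$. The definitions of Section 2 carry over, and (1) and (2) remain valid. Linear independence is now understood modulo null sets.

**Theorem 4** *(a) The family (9) carries robustly minimax mixtures. If Condition 3 holds throughout $\Theta$, that family is boundedly regular for small $b$.*

*(b) Suppose that Condition 3 holds at an interior point of $K$. Let $\{p_\xi\}$, with $\xi\in\Theta\times[-b,b]^k$, be boundedly regular and satisfy $p_{(\theta,0)}=p_\theta$. If $k\le d(d+1)/2$, no sequence of mixtures over it is robustly minimax.*

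### Proof of Theorem 4

(a) Use (3), with $g\ge(1-\epsilon)w$ on $K$ and atoms at a dense set of parameters of (9). Given $r_n\in S(\theta_n)$, pass to a subsequence on which $\theta_n\to\theta$ and both $J(r_n,\theta_n)$ and $I(r_n,\theta_n)$ converge. The proof of Lemma 1 uses only these limits and the boundedness of derivatives. The limit
$$\tau=\lim_n E_{r_n}T_{\theta_n}-E_\theta T_\theta$$
also exists.

If $\tau=0$, Lemma 1 applies with excess zero. If $\tau\neq0$, then for small $\alpha>0$,
$$E_{r_n}\log(p_{\theta,\alpha\tau}/p_{\theta_n})=\alpha|\tau|^2+O(\alpha^2)+o(1),$$
which has a positive lower limit. The same is true for an atom close to $(\theta,\alpha\tau)$, so the relative redundancy tends to $-\infty$. Finally let $\epsilon\to0$ slowly.

Under Condition 3, the Fisher information of (9) at $u=0$ is the nonsingular covariance of $(s_\theta,T_\theta)$. So (9) is an immersion along $u=0$ and is injective on that compact set. It is therefore an injective immersion for small $b$. Its log likelihood has bounded derivatives because $T_\theta$ and its derivatives are bounded.

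(b) Let $\theta_0$ be the given point. Let $\bar s_\theta$ be the score of the large family at $\xi_\theta=(\theta,0)$. Define $N_{\theta_0}$ using the signed densities $v=p_{\theta_0}\phi$ with $\phi$ bounded. The functions in Condition 3 are bounded and have a nonsingular Gram matrix, so $v\mapsto(U,V)$ is again onto.

As in Theorem 3, there is a harmful subspace of dimension $m+1$. Since $k\le m$, it contains a nonzero $v=p_{\theta_0}\phi$ with $v\cdot\bar s_{\theta_0}=0$ and $\lambda(v)\ge0$. Let $\phi_\theta$ be the residual of $\phi$ after projection on $1$ and $\bar s_\theta$ in $L^2(p_\theta)$. Put $r_\theta=p_\theta(1+\epsilon\phi_\theta)$.

Regularity and compactness give $D(p_\theta|p_\xi)\ge c|\xi-\xi_\theta|^2$. Taylor's theorem gives $E_\theta[\phi_\theta\log(p_\xi/p_\theta)]=O(|\xi-\xi_\theta|^2)$. So for small $\epsilon>0$,
$$E_r\log(p_\xi/p_\theta)\le-\tfrac c2|\xi-\xi_\theta|^2,\qquad r\in\{p_\theta,r_\theta\}.\tag{11}$$
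In particular $r_\theta\in S(\theta)$. By (8), $\Delta(r_\theta,\theta)>0$ on a closed ball $B_0$ about $\theta_0$, interior to $K$.

Put $h=\sqrt n(\xi-\xi_\theta)$ and $Y_n=\sqrt n\sup_\xi|(E_{\hat r}-E_r)\nabla_\xi\log p_\xi|$. By (11) and the mean value theorem,
$$\log\frac{p_\xi(x^n)}{p_\theta(x^n)}\le Y_n|h|-\tfrac c2|h|^2\le Y_n^2/c-\tfrac c4|h|^2.\tag{12}$$
Take an even integer $a>\max(d+k,2)$. Sobolev's inequality bounds $Y_n$ by a constant times the $W^{1,a}$ norm of the process inside the supremum. That process and its first derivatives are normalized sums of bounded, centered, independent variables. Hence $E_rY_n^a$ is bounded uniformly in $n$ and $\theta$.

Suppose that mixtures $q_n$ with priors $W_n$ are minimax. Apply Step 2 of the proof of Theorem 1 (b), with $G_n(\theta)=n^{d/2}\int e^{-c|h|^2/8}\,dW_n$. Along a subsequence, this gives $\theta_n\to\theta_*$ in $B_0$ satisfying (5), and the images of $n^{d/2}W_n$ under $\xi\mapsto h$ converge vaguely to a measure $\nu$ on $\mathbb R^{d+k}$.

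Under either $p_{\theta_n}$ or $r_{\theta_n}$, uniformly for bounded $h$,
$$\log\frac{p_\xi(x^n)}{p_{\theta_n}(x^n)}=h^t\bar\zeta_n-\tfrac12h^t\bar Jh+o_P(1).$$
Here $\bar\zeta_n=n^{-1/2}\sum_i\bar s_{\theta_n}(x_i)$ is centered and asymptotically normal. The matrix $\bar J$ is the limit of the expected negative Hessian under the source in question, and (11) gives $\bar J\succeq c\,\mathrm{Id}$. Since (12) and (5) control large $h$,
$$\frac{n^{d/2}q_n(x^n)}{p_{\theta_n}(x^n)}=\int e^{h^t\bar\zeta_n-h^t\bar Jh/2}\,\nu(dh)+o_P(1).\tag{13}$$
The same holds for $m_n$, with $\nu^0$ equal to $w(\theta_*)$ times Lebesgue measure on $\mathbb R^d\times\{0\}$.

Under $p_{\theta_n}$ the limit of $\bar\zeta_n$ has full support. So (5) and uniqueness of Laplace transforms give $\nu=\nu^0$. Under $r_{\theta_n}$, (13) then converges in law to $w(\theta_*)F_\infty(\zeta)$, formed at $(r_{\theta_*},\theta_*)$. Its logarithm is bounded above by the uniformly integrable variable $\log c_4+Y_n^2/c$. Fatou's lemma and (2) give, along the subsequence,
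$$\liminf_n\big(R_n(q_n,S,C)-\rho_n\big)\ge\Delta(r_{\theta_*},\theta_*)>0 .\qquad∎$$

**Remark:** In the regression example, let $\pi$ be any law with a density and bounded support, and let $0\notin\Theta$. A linear relation which holds almost surely then holds everywhere, by analyticity in $z$. So Condition 3 holds throughout $\Theta$, and the least number of extra parameters of a successful boundedly regular enlargement is exactly $d(d+1)/2+1$.

## 6 Discussion

### 6.1 Interaction of the Two Curvatures

In the geometric reading of [8] (see also [1]), $U$ measures the exponential curvature of $C$ in the direction $v$, and $V-U$ measures the mixture curvature. In these terms,
$$Q=\operatorname{tr}\big(U(V-U)\big)-\tfrac12\operatorname{tr}(U^2).$$
The positive directions come entirely from the product of the two curvatures.

If either curvature vanishes, one tilting parameter is enough on a finite alphabet. Indeed, tilting by $s_\theta^tJ^{-1}s_\theta$ leaves only the sources with $\operatorname{tr}V=0$. For an exponential family, $U=0$ and $2\Delta=-\operatorname{tr}V=0$. For a mixture family, $U=V$ and $2\Delta=\log\det(\mathrm{Id}+V)\le0$. In both cases Theorem 1 (a) applies.

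For $d=1$, the equation $\lambda=0$ means $V=2U$, and then $Q=U^2/2$. So $\iota(\theta)$ is exactly the dimension spanned by the two curvature vectors. When they are independent, both extra parameters of [8] are necessary. For $d\ge2$, the traceless part of the second matrix can always be discarded.

### 6.2 Necessity of Regularity

A singular parametrization can pack many directions into few parameters. In (9), restrict $u$ to the vectors with coordinates $u_j=\alpha^j\beta^{2m+1-j}$, $0\le j\le m$, where $\alpha$ and $\beta$ are small. If $E_rT_\theta\ne E_\theta T_\theta$, then $u^t(E_rT_\theta-E_\theta T_\theta)$ is a nonzero homogeneous polynomial of odd degree in $(\alpha,\beta)$. It is positive along some ray, and a small tilt on that ray beats $p_\theta$. Thus this two-parameter tilt has $\delta(M)=0$. Under Condition 3 and for $d\ge2$, it has a cone singularity along $C$ which spans all $m+1$ directions. So the parameter count needs regularity, whereas Theorem 1 applies to singular sets as well.

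The lower bounds concern Bayes mixtures of i.i.d. codes over a fixed enlargement. They do not apply to other kinds of codes, or to manifolds which change with $n$. The positive gap in Theorem 2 (a) depends on $M$, and we claim no uniform size for it. On the other hand, the sources in its proof can be taken arbitrarily close to $C$. Restricting the sources to any fixed neighborhood of $C$ therefore does not lower the bound on the number of parameters.
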